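# Protocols with Constant Invariant Price of Anarchy for All Nonnegative Surpluses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When utilities are not interpersonally comparable, the Price of Anarchy (PoA) is measured by the Nash welfare of the agents' surpluses over a baseline. We ask how small this invariant PoA can be made by a designer who sets the rules of interaction, but does not know the utilities and cannot use money. For every finite outcome set, every choice of welfare weights and every $\varepsilon>0$, we construct a finite protocol whose PoA over coarse correlated equilibria is at most $2e^{1/e}+\varepsilon$, where $2e^{1/e}<2.89$. The bound holds for any number of agents and all von Neumann–Morgenstern utilities under which the baseline is a worst outcome. A simpler protocol, with compact message sets, has PoA at most $80$, makes truthful reporting dominant for all agents but one, and tolerates regret that is inverse polynomial in the number of outcomes and the reciprocal of the smallest weight. Conversely, the PoA of finite protocols is bounded away from $1$ already for two agents. With $n$ equally weighted agents and many outcomes, $(\Lambda,1)$-multiplicative smoothness cannot certify a bound of order less than $n$ for any protocol.

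## I. Introduction

This paper shows that a designer who cannot compare utilities can still keep the cost of self-interested behavior below an absolute constant, provided that no outcome is worse than the baseline. We first explain how this cost is measured, then what is known about designing for it, and finally where the difficulty lies.

The Price of Anarchy (PoA) compares optimal welfare with welfare at the worst equilibrium [1]. Bounds for coarse correlated equilibria (CCE) are especially useful, since they apply to all no-regret learning dynamics [2]. Shilov, Nax and Bolognani [3] observe that the utilitarian PoA depends on the units in which each agent's utility is written, although the equilibria do not. Under Cardinal Non-Comparability (CNC), they measure the PoA by Nash welfare and bound it through multiplicative smoothness. For single-choice welfare games they obtain a CCE bound that matches the load balancing bound of [4]. They propose broader classes of games and CNC-invariant mechanism design as next steps. We take both steps at once: outcomes and externalities are arbitrary, and the designer chooses the game form.

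Constant guarantees for Nash welfare are known for divisible private goods. The Partial Allocation mechanism is truthful and loses a factor of at most $e$ [5], and Nash equilibria of the Trading Post lose at most $2$ [6]. Both rely on giving a good to one agent while withholding it from another. For public goods, Fain, Goel and Munagala [7] give an approximately truthful mechanism for large populations. Onyeze et al. [8] obtain a logarithmic approximation of the core at a focal equilibrium when the goods are excludable. For arbitrary outcomes and all CCE, the best bound we know of is the factor $n$ of random dictatorship among $n$ equally weighted agents.

Implementation theory reaches optimal outcomes under other assumptions. The constructions of Maskin [9] and Walker [10] use pure Nash equilibrium, and that of Howard [11] uses subgame perfection. Abreu and Matsushima [12], and Glazer and Perry [13] in extensive form, work with finitely many preference profiles and can penalize agents individually. Banerjee, Chen and Sun [14] implement in correlated equilibrium using monetary fines. These results do not control CCE, which may even put weight on strictly dominated strategies [15].

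Our setting has no individual fines. Every agent may care about the whole outcome, and two agents may have identical preferences. We replace the fine by a rent. One agent proposes a lottery and may reserve part of it for her favorite outcome. She also posts personalized prices, at which the others may buy an objection. Objections put most of their probability on the baseline, so they cost her the rent. Lindahl prices allow her to avoid all objections, while any proposal that avoids them has high Nash welfare. Challenging an announcement with a test lottery is a classical device [9], [14], as is making truthful reports strictly optimal through a rarely used dictator lottery [12].

*Contributions.* Throughout, the outcome set is finite and surpluses are nonnegative. (i) We give a protocol in which one random agent audits the proposal. Its PoA is at most $80$, even for approximate CCE with a polynomial tolerance (Section III). (ii) We show how to turn any finite game tree in which agents move at most once, in a fixed order, into a protocol with a unique CCE, without transfers. This yields finite protocols with PoA at most $2e^{1/e}+\varepsilon$, for which we do not quantify size or tolerance (Section IV). (iii) We show that finite protocols for two agents cannot approach PoA $1$, and that the CCE extension theorem of [3] cannot yield a universal constant (Section V).

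## II. Framework

### A. Game model and surpluses

There are agents $N=\{1,\dots,n\}$, $n\ge2$, and a finite set $S$ of outcomes, for example the joint actions of a strategic game. Fix a baseline $s^0\in S$, and put $A=S\setminus\{s^0\}$ and $d=|A|$. Agent $i$ has a von Neumann–Morgenstern utility $u_i$ and surpluses $\pi_i(a)=u_i(a)-u_i(s^0)$. We assume only that
$$\pi_i\in\mathbb R^A_{\ge0}\setminus\{0\}, \tag{1}$$
which includes the strictly positive surpluses of [3].

We identify lotteries over $S$ with
$$X=\{x\in\mathbb R^A_{\ge0}:|x|\le1\},\qquad |x|=\sum_a x_a,$$
where the remaining probability goes to $s^0$. Write $\pi_i(x)=\pi_i\cdot x$ and $\mu_i=\max_a\pi_i(a)$. The point mass on $a$ is $\mathbf 1_a$, and $a^\star$ is a favorite outcome of agent $1$.

Given weights $p_i>0$ with sum $1$ and minimum $p_{\min}$, the Nash welfare and its optimum are
$$W(x)=\prod_i\pi_i(x)^{p_i},\qquad W^\star=\max_{x\in X}W(x)>0 .$$
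The function $W$ is concave. The benchmark $W^\star$ is at least the best welfare of a pure outcome, so our upper bounds also hold for the benchmark of [3].

### B. Protocols and Price of Anarchy

**Definition II.1 (Protocol).** A protocol $\mathcal M$ consists of compact metric message sets $M_i$ and a Borel map $g:\prod_iM_i\to X$. It may depend on $S$, $s^0$ and the weights, but not on the utilities. It is *finite* if every $M_i$ is finite.

Agents send messages simultaneously, and the lottery $g(m)$ is carried out. For a distribution $\sigma$ over message profiles, write $g(\sigma)=\mathbb E_{m\sim\sigma}\,g(m)$.

**Definition II.2 (Approximate CCE).** For $\kappa\ge0$, a distribution $\sigma$ is a $\kappa$-CCE at $\pi$ if
$$\mathbb E_{m\sim\sigma}\,\pi_i\big(g(m_i',m_{-i})\big)\le\pi_i(g(\sigma))+\kappa\mu_i\quad\text{for all } i\in N,\ m_i'\in M_i .$$

A $0$-CCE is a CCE. If every agent $i$ has average external regret at most $\kappa\mu_i$ in repeated play, then the empirical distribution of play is a $\kappa$-CCE. As in [3], welfare is evaluated at expected surpluses:
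$$\mathrm{PoA}_\kappa(\mathcal M)=\sup_{\pi}\ \sup_{\sigma\text{ a }\kappa\text{-CCE at }\pi}\ \frac{W^\star}{W(g(\sigma))},$$
where $\pi$ ranges over all profiles satisfying (1). We write $\mathrm{PoA}=\mathrm{PoA}_0$.

These definitions are invariant under $u_i\mapsto\alpha_iu_i+\beta_i$ with $\alpha_i>0$. In Sections III and IV we therefore normalize each $\pi_i$ to lie in
$$\Theta=\{v\in\mathbb R^A_{\ge0}:\|v\|=1\},$$
where $\|\cdot\|$ is the Euclidean norm. Then $d^{-1/2}\le\mu_i\le1$.

### C. Nash welfare and Lindahl prices

A *price system* is a list $q=(q_i)_{i\in N}$ of vectors in $\mathbb R^A_{\ge0}$ such that
$$\sum_ip_iq_i(a)\le1\quad\text{for all }a\in A. \tag{2}$$
The next lemma is the standard link between Nash welfare and Lindahl equilibrium [7], [16].

**Lemma II.3.** *Let $x^\star$ maximize $W$, and let $q_i^\star=\pi_i/\pi_i(x^\star)$. Then $q^\star$ is a price system. In particular, $\pi_i(x^\star)\ge p_i\mu_i$.*

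*Proof.* The derivative of $\log W$ at $x^\star$ in the direction $\mathbf 1_a-x^\star$ equals $\sum_ip_iq_i^\star(a)-1$, and it is nonpositive. ∎

## III. A Constant Bound via Random Audits

If one random agent audits the proposal, the proposer may find it profitable to neglect a small minority. We therefore ask for proposals at several levels. At higher levels she owes the others less, and so she neglects fewer of them.

### A. The audit protocol

Let $\beta_k=\frac32\,8^{-k}$, and let $K$ be the least positive integer with $\beta_K<p_{\min}$. Then $8^K\le12/p_{\min}$. Put $w_0=5^{-K}$ and $w_k=4\cdot5^{-k}$ for $1\le k\le K$. These numbers sum to $1$.

**Definition III.1 (Audit protocol).** Agent $1$ sends offers $o=(y^k,q^k)_{k=1}^K$, each consisting of a lottery and a price system. Each agent $i\ge2$ sends a report $v_i\in\Theta$. The protocol independently draws a level $k$ with probability $w_k$, an agent $i$ with probability $p_i$, and numbers $\xi_a$, $a\in A$, uniformly from $[\frac{19}{20},1]$.

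- If $k=0$, the outcome is $v_i/\sqrt d$ when $i\ge2$, and the baseline when $i=1$.
- If $k\ge1$ and $i=1$, the outcome is $y^k$.
- If $k\ge1$ and $i\ge2$, the outcome is the best lottery for $v_i$ among $y^k$ and the *objections*
$$z_a=\frac{\xi_a}{4+8^kq_i^k(a)}\,\mathbf 1_a,\qquad a\in A .$$
Ties are broken by a fixed order that puts $y^k$ first.

The report $v_i$ matters only when agent $i$ is drawn, and at levels $k\ge1$ the truth selects her best option. Whatever the others send, level $0$ then shows that replacing $v_i$ by $\pi_i$ raises her surplus by at least
$$\frac{w_0p_i}{\sqrt d}\,\pi_i\cdot(\pi_i-v_i)=\frac{w_0p_i}{2\sqrt d}\,\|v_i-\pi_i\|^2. \tag{3}$$
Thus truthful reporting is strictly dominant for every $i\ge2$. Ties for the best option have probability zero, so $g$ is continuous and a pure Nash equilibrium exists.

### B. Welfare under truthful reports

Let $\hat g(o)$ be the expected outcome when agents $2,\dots,n$ report truthfully, and put $\gamma=\frac12\,40^{-K}$.

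**Lemma III.2.** *If $\pi_1(\hat g(o))\ge\sup_{o'}\pi_1(\hat g(o'))-\gamma\mu_1$, then $W^\star\le78\,W(\hat g(o))$.*

*Proof.* Write $\hat g(o)=\sum_{k=0}^Kw_kx^k$, where $x^k$ is the expected outcome at level $k$. The offer $(y^k,q^k)$ affects only $x^k$.

Fix $k\ge1$, and consider the offer $y=(1-8^{-k})\mathbf 1_{a^\star}+8^{-k}x^\star$ with prices $q^\star$. Nobody objects to it, because
$$\pi_i(z_a)\le\frac{\pi_i(x^\star)\,q_i^\star(a)}{4+8^kq_i^\star(a)}\le8^{-k}\pi_i(x^\star)\le\pi_i(y).$$
It gives agent $1$ at least $(1-8^{-k})\mu_1$. Since $\gamma/w_k\le8^{-k-1}$, the hypothesis implies
$$\pi_1(x^k)\ge\big(1-\tfrac98\,8^{-k}\big)\mu_1. \tag{4}$$
Let $b_k$ be the probability of an objection to $(y^k,q^k)$, conditional on level $k$. Objections have mass at most $1/4$, so
$$\pi_1(x^k)\le(1-b_k)\,\pi_1(y^k)+b_k\,\mu_1/4 .$$
Together with (4), this gives $b_k\le\beta_k$ and $\pi_1(y^k)\ge\mu_1/4$.

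Call agent $i$ *content* at level $k$ if
$$\pi_i(a)\le\tfrac{20}{19}\big(4+8^kq_i^k(a)\big)\,\pi_i(y^k)\quad\text{for all }a\in A. \tag{5}$$
Agent $1$ is content. An agent who is not content objects whenever she is drawn, so such agents have total weight at most $\beta_k$. In particular, everyone is content at level $K$. Let $k_i$ be the first level at which $i$ is content. Then
$$\sum_ip_i(k_i-1)=\sum_{k\ge1}\ \sum_{i:\,k_i>k}p_i\le\sum_{k\ge1}\beta_k=\tfrac3{14}. \tag{6}$$

Put $r_i=\pi_i(x^\star)/\pi_i(\hat g(o))$. Coordinatewise, $\hat g(o)\ge w_k(1-b_k)y^k\ge\frac{13}{16}w_ky^k$. Multiplying (5) by $x_a^\star$, summing over $a$ and using (2), we obtain
$$\sum_{i:\,k_i=k}p_ir_i\le\frac{20}{19}\cdot\frac{16}{13}\cdot\frac{4+8^k}{w_k}\le20\cdot40^{k-1}.$$
The weighted AM–GM inequality gives
$$\prod_i\big(r_i\,200^{1-k_i}\big)^{p_i}\le\sum_ip_ir_i\,200^{1-k_i}\le20\sum_{k\ge1}5^{1-k}=25 .$$
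By (6), $\prod_ir_i^{p_i}\le25\cdot200^{3/14}<78$. ∎

### C. Extension to approximate coarse correlated equilibria

The random factors $\xi_a$ ensure that small errors in the reports have small effects. Put $V=p_{\min}^2/(14\sqrt d)$ and $L=160\,d/V$.

**Lemma III.3.** *For every message profile $(o,v)$ and every $j\in N$,*
$$\big|\pi_j(g(o,v))-\pi_j(\hat g(o))\big|\le L\sum_{i\ge2}p_i\|v_i-\pi_i\| .$$

*Proof.* Condition on the level $k$ and the agent $i\ge2$, and put $\rho=\|v_i-\pi_i\|$. At level $0$ the surplus of $j$ changes by at most $\rho$. For $k\ge1$, it suffices to show that $v_i$ and $\pi_i$ select different options with probability at most $L\rho$. We may assume $\rho\le V/4$, since otherwise $L\rho>1$.

By (2), $4+8^kq_i^k(a)\le13/p_{\min}^2$. Hence the best option has true value at least $V$ to agent $i$. The reported and true values of any option differ by at most $\rho$. If the selections differ, the two highest true values are therefore within $2\rho$ of each other, and both are at least $V/2$.

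One of these two options is an objection $z_a$. Its true value has the form $\xi_a\nu_a$, where $\nu_a\ge V/2$ is deterministic. This value lies within $2\rho$ of the highest value of the remaining options, which does not depend on $\xi_a$. For each such $a$, that event has probability at most $20\cdot4\rho/(V/2)=160\rho/V$. A union bound over $a$ completes the proof. ∎

**Theorem III.4 (Audit bound).** *There is an absolute constant $c>0$ such that, for all $n$, $S$ and weights, the audit protocol satisfies $\mathrm{PoA}_\kappa\le80$ with $\kappa=c\,p_{\min}^{12}\,d^{-5}$.*

*Proof.* Let $\sigma$ be a $\kappa$-CCE. By (3),
$$\sum_{i\ge2}p_i\,\mathbb E\|v_i-\pi_i\|^2\le2n\sqrt d\,\kappa/w_0 .$$
By Cauchy–Schwarz, the bound in Lemma III.3 has expectation at most
$$\Delta=L\big(2n\sqrt d\,\kappa/w_0\big)^{1/2}.$$
We have $n\le1/p_{\min}$, $w_0\ge p_{\min}/12$ and $\gamma\ge p_{\min}^2/288$. Thus $\Delta=O(d^{7/4}p_{\min}^{-3}\sqrt\kappa)$, and a small absolute constant $c$ ensures
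$$\kappa+2\Delta\le\frac{\gamma}{100\sqrt d},\qquad\Delta\le\frac{p_{\min}V}{200}. \tag{7}$$

Apply Lemma III.3 to both sides of the equilibrium condition of agent $1$. This gives
$$\mathbb E\Big[\sup_{o'}\pi_1(\hat g(o'))-\pi_1(\hat g(o))\Big]\le\kappa+2\Delta .$$
The integrand is nonnegative. By Markov's inequality and (7), the hypothesis of Lemma III.2 holds with probability at least $0.99$. By concavity, $\hat x=\mathbb E\,\hat g(o)$ satisfies $W(\hat x)\ge0.99\,W^\star/78$.

Every agent has $\pi_i(\hat x)\ge p_{\min}V/2$. For $i\ge2$, this follows from the event that she is drawn at level $1$. For $i=1$, it follows from (4). Lemma III.3 and (7) now give $\pi_i(g(\sigma))\ge\pi_i(\hat x)-\Delta\ge0.99\,\pi_i(\hat x)$. Hence $W^\star/W(g(\sigma))\le78/0.99^2<80$. ∎

## IV. A Sharper Bound via Ordered Trees

To lower the constant, we let every agent object. An agent's best decision then depends on whether someone else will object, so we lose dominant strategies. We recover them one agent at a time: the truth will be dominant for agent $i$ once agents $i+1,\dots,n$ are truthful. Unlike general iterated dominance, this property determines all CCE.

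### A. Eliciting the surpluses of other agents

Agent $i$ sends $m_i=(m_{ii},\dots,m_{in})\in\Theta^{n-i+1}$, which reports her own surplus and those of all later agents. She is *truthful* if $m_{ij}=\pi_j$ for all $j\ge i$. The next lemma rewards such reports without transfers, even when agents have identical preferences.

**Lemma IV.1.** *There is a continuous map $D$ from message profiles to $X$, with all coordinates at least $1/(4d)$, such that the following holds for all $\pi\in\Theta^n$ and $i\in N$. If all agents $j>i$ are truthful, then the truthful message is the unique maximizer of $\pi_i(D(m))$ over $m_i$, whatever the earlier agents send.*

*Proof.* For $u,v\in\Theta$ and a symmetric matrix $Q$ with Frobenius norm $\|Q\|_F=1$, define
$$\Phi(Q,v)=2v+Qv-\tfrac12(v^\top Qv)\,v,\qquad B(u,v)=uv^\top+vu^\top-(u\cdot v)\,vv^\top .$$
Expanding, and using $1-u\cdot v=\frac12\|u-v\|^2$, gives
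$$u\cdot\Phi(Q,v)=2\,u\cdot v+\tfrac12\langle Q,B(u,v)\rangle_F \tag{8}$$
and
$$\begin{aligned}u\cdot\big(\Phi(Q,u)-\Phi(Q,v)\big)&=\big(1-\tfrac14v^\top Qv\big)\|u-v\|^2+\tfrac12(u-v)^\top Q(u-v)\\&\ge\tfrac14\|u-v\|^2 .\end{aligned} \tag{9}$$
Since $B(u,v)v=u$, the matrix $Q(u,v)=B(u,v)/\|B(u,v)\|_F$ is well defined and continuous. It is the unique maximizer of (8) over $Q$.

For fixed $u$, the map $v\mapsto Q(u,v)$ is injective. To see this, put $s=u\cdot v\in[0,1]$. The range of $B(u,v)$ contains both $u$ and $B(u,v)u=su+(1-s^2)v$. It therefore contains $v$, since $v=u$ when $s=1$. Now suppose $B(u,v')=\lambda B(u,v)$ with $\lambda>0$. Then $v$ and $\lambda v'$ lie in the range of $B(u,v)$, and this matrix maps both to $u$. A symmetric matrix is injective on its range, so $v=\lambda v'$ and hence $v=v'$.

Let $\mathbf 1$ be the all-ones vector, and set
$$D(m)=\frac{\mathbf 1}{2d}+\frac1{8dn^2}\Big(m_{11}+\sum_{i<j}\Phi\big(Q(m_{ii},m_{ij}),m_{jj}\big)\Big).$$
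As $\|\Phi\|\le7/2$, the bracket has norm at most $2n^2$. All coordinates of $D(m)$ thus lie in $[\frac1{4d},\frac3{4d}]$.

Two kinds of terms depend on $m_i$. The first kind consists of $m_{11}$ if $i=1$, and of the terms indexed by $(k,i)$ with $k<i$ otherwise. The value of each to agent $i$ is uniquely maximized at $m_{ii}=\pi_i$, by Cauchy–Schwarz or (9). The second kind is indexed by $(i,j)$ with $j>i$, where $m_{jj}=\pi_j$. By (8), such a term is best for her exactly when $Q(m_{ii},m_{ij})=Q(\pi_i,\pi_j)$. The truthful message maximizes all these terms at once, and by injectivity no other message does. ∎

### B. From backward induction to coarse correlated equilibria

**Definition IV.2 (Ordered tree).** An ordered tree is a finite game tree with perfect information and no chance moves, in which the indices of the moving agents strictly increase along every path. Each leaf $\ell$ carries a lottery $x_\ell\in X$.

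For $\eta\in(0,1)$, the *perturbed tree* has leaf lotteries $(1-\eta)x_\ell+\eta\,\xi_\ell$, where the $\xi_\ell$ are independent and uniform on $X$. For each fixed $v\in\Theta$, almost surely no two leaves have the same value under $v$. Backward induction at a profile $\pi$ therefore selects a unique leaf almost surely. Let $T(\pi)$ be the expectation of its perturbed lottery.

**Theorem IV.3 (Reduction).** *For every ordered tree and all $\eta,\delta\in(0,1)$, there is a protocol with continuous outcome function that has a unique CCE at every $\pi\in\Theta^n$. This CCE is the truthful profile $m^\pi$, and its outcome is $(1-\delta)T(\pi)+\delta D(m^\pi)$.*

*Proof.* Given $m$, the protocol draws the perturbed tree and plays it by proxy. At a node of agent $i$, her proxy solves the subtree by backward induction with the surpluses $m_{ii},\dots,m_{in}$, and takes the resulting action. This is possible because no earlier agent moves in that subtree. Let $F(m)$ be the expected lottery reached, and put $g=(1-\delta)F+\delta D$.

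For fixed $m$, almost surely all comparisons made by the proxies are strict. The leaf reached is then constant in a neighborhood of $m$. By dominated convergence, $F$ is continuous.

Suppose that all agents $j>i$ are truthful. Their proxies then follow backward induction for $\pi$. Which node of agent $i$ is reached, if any, does not depend on $m_i$, and a truthful proxy selects her best continuation there. The truth therefore maximizes $\pi_i(F(m))$. By Lemma IV.1, it is the unique maximizer of $\pi_i(g(m))$, whatever the earlier agents send. In particular, $m^\pi$ is a Nash equilibrium, and $F(m^\pi)=T(\pi)$.

Now let $\sigma$ be a CCE, and argue by downward induction on $i$. Assume that all agents $j>i$ are truthful $\sigma$-almost surely. The gain of agent $i$ from deviating to the truth is then almost surely nonnegative, and it is positive whenever she is not truthful. Its expectation is at most zero, so she is truthful almost surely. ∎

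### C. The objection tree

**Theorem IV.4 (Universal bound).** *For all $n$, finite $S$, weights and $\varepsilon>0$, there are a finite protocol $\mathcal M$ and a number $\kappa>0$ such that, over all profiles satisfying (1),*
$$\mathrm{PoA}(\mathcal M)\le\mathrm{PoA}_\kappa(\mathcal M)\le2e^{1/e}+\varepsilon .$$

*Proof.* Fix $\delta\in(0,\frac14)$ and put $t=\frac12-\delta$. Choose $h,\eta>0$ such that
$$\zeta:=dh+2\eta<\delta\min\{p_{\min},\,1/(4d)\}. \tag{10}$$
Let $X_h=X\cap h\mathbb Z^A$. Rounding a lottery down to $X_h$ costs agent $i$ at most $dh\mu_i$. Perturbing a leaf changes its value to her by at most $\eta\mu_i$.

*The tree.* Agent $1$ offers a lottery $y\in X_h$ and prices $q_i\in h\mathbb Z^A_{\ge0}$, $i\in N$, with $\sum_ip_iq_i(a)\le1+h$ for all $a$. There are finitely many offers. Agents $2,\dots,n$ then move in turn. Agent $i$ either passes, or ends the game with an objection $z\in X_h$ satisfying
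$$|z|\le t,\qquad q_i\cdot z\le t .$$
The outcome is the objection if there is one, and $y$ otherwise. This is an ordered tree. Fix a perturbation under which $\pi$ has no ties.

*No objection is made.* Let $y^\circ$ be $\frac12(\mathbf 1_{a^\star}+x^\star)$ rounded down, and let $q^\circ$ be $q^\star$ rounded up. By Lemma II.3, this offer is allowed. Any objection $z$ of agent $i$ to it satisfies
$$\pi_i(z)=\pi_i(x^\star)\,q_i^\star\cdot z\le t\,\pi_i(x^\star).$$
Using $\pi_i(x^\star)\ge p_i\mu_i$ and (10), we get
$$\pi_i(y^\circ)-\pi_i(z)\ge(\delta p_i-dh)\mu_i>2\eta\mu_i .$$
This preference survives the perturbation, so by backward induction everyone passes. Agent $1$ thus secures at least $(\frac12-dh-\eta)\mu_1$. An objection to any offer gives her at most $(t+\eta)\mu_1$, which is smaller by (10). She therefore chooses an offer $(y,q)$ on which everyone passes. Let $\hat y$ be the perturbed lottery at that leaf.

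*Welfare.* Put $c_i=q_i\cdot x^\star$, so that $\sum_ip_ic_i\le1+h\le1+\delta$. Each agent $i\ge2$ could have objected with $t\,x^\star/\max\{1,c_i\}$ rounded down. Since she passed,
$$\pi_i(\hat y)\ge\frac{t\,\pi_i(x^\star)}{\max\{1,c_i\}}-\zeta\mu_i\ge t\,\pi_i(x^\star)\,e^{-c_i/e}-\zeta\mu_i, \tag{11}$$
where we used $\log c\le c/e$ for $c>0$. Inequality (11) also holds for agent $1$, since $\pi_1(\hat y)\ge(\frac12-\zeta)\mu_1$.

Apply Theorem IV.3, and let $x^{\rm eq}$ be the outcome of the unique CCE. The term $\delta D$ gives agent $i$ at least $\delta\mu_i/(4d)$, which exceeds $\zeta\mu_i$. Taking expectations in (11) over the perturbation and using Jensen's inequality,
$$\pi_i(x^{\rm eq})\ge(1-\delta)\,t\,\pi_i(x^\star)\,e^{-\mathbb E[c_i]/e}.$$
Raising to the power $p_i$ and multiplying gives
$$W(x^{\rm eq})\ge(1-\delta)\big(\tfrac12-\delta\big)\,e^{-(1+\delta)/e}\,W^\star .$$
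Put $\Lambda=2e^{1/e}+\varepsilon$. For small $\delta$, we conclude that $W^\star<\Lambda W(x^{\rm eq})$ at every profile.

*Finite message sets.* For each $k\ge1$, restrict every message set to a finite $1/k$-net. Suppose that every restricted protocol has $\mathrm{PoA}_{1/k}>\Lambda$, as witnessed by a profile $\pi^k\in\Theta^n$ and a $1/k$-CCE $\sigma^k$. By compactness, along a subsequence $\pi^k\to\pi$ and $\sigma^k\to\sigma$ weakly. The map $g$ is uniformly continuous, and every message is a limit of net points. Hence $\sigma$ is a CCE of the unrestricted protocol at $\pi$. Nash welfare is jointly continuous in the profile and the lottery, so $W^\star\ge\Lambda W(g(\sigma))$ at $\pi$. This is a contradiction, so some restricted protocol has $\mathrm{PoA}_{1/k}\le\Lambda$. ∎

*Remark IV.5.* The factor $2$ pays for the proposer's rent. In the terminology of [3], the remaining factor is the reciprocal of the geometric closure at $1$ of the envelope $c\mapsto1/\max\{1,c\}$.

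## V. Lower Bounds

### A. Full efficiency cannot be approached

We use the dual description of CCE bounds, as in Nadav and Roughgarden [17]. The proof shows that the dual certificates of two nearby profiles are incompatible. We have not optimized the constant.

**Theorem V.1.** *For two agents with equal weights and $d=3$, every finite protocol has $\mathrm{PoA}>1.001$.*

*Proof.* Suppose otherwise, so that every CCE attains at least $0.999\,W^\star$. Consider the profiles $\pi=(\pi_1,\pi_2)$ and $\tilde\pi=(\pi_1,\tilde\pi_2)$, where
$$\pi_1=(45,34,40),\qquad\pi_2=(34,45,40),\qquad\tilde\pi_2=(37,45,40).$$
Their optimal welfares are at least $40$ and $\sqrt{45\cdot37}$. Write $x_0=1-|x|$. By AM–GM, every CCE outcome $x$ at $\pi$ satisfies
$$\phi(x):=\pi_1(x)+\pi_2(x)-79.92=0.08-(x_1+x_2+80x_0)\ge0,$$
and every CCE outcome at $\tilde\pi$ satisfies
$$\tilde\phi(x):=37\pi_1(x)+45\tilde\pi_2(x)-3326.67=3.33-(47x_2+50x_3+3330x_0)\ge0 .$$
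For any $x\in X$, these expressions give
$$\phi(x)\ge0\ \Longrightarrow\ \tilde\pi_2(x)\ge39.76, \tag{12}$$
$$\tilde\phi(x)\ge0\ \Longrightarrow\ \tilde\pi_2(x)\le37.57,\quad\pi_1(x)\ge44,\quad\pi_1(x)+\pi_2(x)\ge78.92. \tag{13}$$

Minimizing $\phi(g(\sigma))$ over the CCE at $\pi$ is a feasible linear program with nonnegative value. Duality gives multipliers $\gamma_i\ge0$ and mixed messages $\tau_i$ such that
$$\phi(g(m))+\sum_{i=1}^2\gamma_i\,\pi_i\big(g(\tau_i,m_{-i})-g(m)\big)\ge0 \tag{14}$$
for all $m$. By linearity, (14) also holds for independent mixed messages. Exchanging the two agents and the first two outcomes preserves $\pi$ and $\phi$, so after relabeling the protocol we may assume $\gamma_1\ge\gamma_2$. Let $(\tilde\gamma,\tilde\tau)$ be the corresponding certificate for $\tilde\pi$ and $\tilde\phi$, and call its inequality (14′). Define
$$f=g(\tau_1,\tau_2),\quad\tilde f=g(\tilde\tau_1,\tilde\tau_2),\quad y=g(\tau_1,\tilde\tau_2),\quad z=g(\tilde\tau_1,\tau_2).$$
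Evaluating (14) at $\tau$ and (14′) at $\tilde\tau$ gives $\phi(f)\ge0$ and $\tilde\phi(\tilde f)\ge0$. By (12) and (13), $\tilde\phi(f)<0$ and $\phi(\tilde f)<0$.

At $(\tilde\tau_1,\tau_2)$, inequality (14′) reads $\tilde\phi(z)+\tilde\gamma_2\tilde\pi_2(\tilde f-z)\ge0$. So either $\tilde\phi(z)\ge0$ or $\tilde\pi_2(z)<\tilde\pi_2(\tilde f)$. In both cases
$$\pi_2(z)\le\tilde\pi_2(z)\le37.57,$$
and hence $\phi(z)<0$. At the same pair, (14) reads $\phi(z)+\gamma_1\pi_1(f-z)\ge0$. Therefore $\pi_1(z)<\pi_1(f)$.

At $\tau$, inequality (14′) reads
$$\tilde\phi(f)+\tilde\gamma_1\pi_1(z-f)+\tilde\gamma_2\tilde\pi_2(y-f)\ge0 .$$
The first term is negative and the second is nonpositive, so $\tilde\pi_2(y)>\tilde\pi_2(f)\ge39.76$. Since $8\pi_1+11\tilde\pi_2\le767$ on $X$, it follows that $\pi_1(y)\le41.21<\pi_1(\tilde f)$.

Finally, evaluate (14) at $\tilde\tau$ and use $\gamma_1\ge\gamma_2$:
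$$\begin{aligned}0&<\gamma_1\pi_1(y-\tilde f)+\gamma_2\pi_2(z-\tilde f)\\&\le\gamma_2\big(\pi_1(y)+\pi_2(z)-\pi_1(\tilde f)-\pi_2(\tilde f)\big)\\&\le\gamma_2\,(41.21+37.57-78.92)\le0 .\end{aligned}$$
This is a contradiction. ∎

**Corollary V.2.** *Let $\Lambda^\star$ be the supremum, over all $n$, finite $S$ and weights, of the infimum of $\mathrm{PoA}(\mathcal M)$ over finite protocols. Then $1.001\le\Lambda^\star\le2e^{1/e}$.*

### B. Limits of multiplicative smoothness

The CCE theorem of [3] uses $(\Lambda,1)$-multiplicative smoothness. To certify $\mathrm{PoA}\le\Lambda$ in this way, one needs, at every profile, messages $m^\star$ such that
$$\prod_i\pi_i\big(g(m_i^\star,m_{-i})\big)^{p_i}\ge W^\star/\Lambda\quad\text{for all }m. \tag{15}$$
For equal weights, random dictatorship satisfies (15) with $\Lambda=n$. With many outcomes, no protocol does substantially better. The proof uses the resampling device of Bayesian smoothness arguments [18].

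**Theorem V.3.** *If the weights are equal and a protocol satisfies (15) at every profile, then $\Lambda\ge n\big/\big(1+\binom n2/d\big)$.*

*Proof.* For $a\in A$, let $m^a$ satisfy (15) at the profile in which every agent has surplus vector $\mathbf 1_a$. By AM–GM, $\sum_ig_a(m_i^a,m_{-i})\ge n/\Lambda$ for all $m$.

Draw $a,a_1,\dots,a_n$ independently and uniformly from $A$, and put $m_j=m_j^{a_j}$. The triple $(a,m_i^a,m_{-i})$ has the same law as $(a_i,m_i,m_{-i})$. Hence
$$n/\Lambda\le\mathbb E\sum_ig_{a_i}(m).$$
Since $|g(m)|\le1$, the sum is at most the largest multiplicity among $a_1,\dots,a_n$. This is at most one plus the number of pairs $i<j$ with $a_i=a_j$, which has expectation $1+\binom n2/d$. ∎

### C. The role of the assumptions

*Remark V.4 (Utilitarian welfare).* No constant is possible for the utilitarian PoA. Let $d\ge n$, and let each agent value only her own distinct outcome. In any equilibrium of a finite protocol, some agent's outcome has probability at most $1/n$. Scaling up her utility preserves the equilibrium, and the utilitarian ratio tends to at least $n$.

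*Remark V.5 (Negative surpluses).* Without (1), finite protocols admit no constant even for two equally weighted agents. Take $d=2$, $r\in(0,1)$, $\epsilon>0$ and
$$\pi_1(x)=x_1-(r-\epsilon)|x|,\qquad\pi_2(x)=(r+\epsilon)|x|-x_1 .$$
The best Nash welfare among lotteries with nonnegative expected surpluses is $\epsilon$. Suppose that every mixed Nash equilibrium gives nonnegative surpluses and welfare at least $\epsilon/\Lambda$. Its outcome then has $|x|\ge1/\Lambda$. Letting $\epsilon\to0$ along a subsequence yields a saddle point $\tau^r$ of the zero-sum game with payoff $x_1-r|x|$, with value $0$ and $|g(\tau^r)|\ge1/\Lambda$. For $r>r'$, the lottery $x=g(\tau_1^r,\tau_2^{r'})$ satisfies $r|x|\le x_1\le r'|x|$, so $x=0$. Along a strictly decreasing sequence of values $r$ for which $\tau^r$ converges, the limit outcome is thus both zero and of mass at least $1/\Lambda$, a contradiction.

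## VI. Conclusion

For finitely many outcomes and nonnegative surpluses, the best invariant PoA that finite protocols can guarantee in every environment is a constant between $1.001$ and $2e^{1/e}$. The upper bound needs neither money nor comparable utilities, and it covers all no-regret learning. The audit protocol attains a larger constant with a polynomial tolerance and with dominant strategies for all agents but one.

Several questions remain. The exact value of $\Lambda^\star$ is open, and our lower bound concerns two agents only. Both protocols single out a proposer, and we do not know whether an anonymous protocol can have constant PoA. The guarantees concern a fixed utility profile, and we make no claim about Bayes–Nash equilibria. Finally, messages are indexed by outcomes, which may be exponentially numerous. Succinct versions for routing and distributed welfare games would be the next step toward applications.
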